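# Rolling Out Both Ways: A Simulation Lemma for Deterministic Environments without Smoothness or Coverage of the Learned Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for models trained with an $L_2$ loss assume that the learned model has a smooth value function, or that its roll-outs stay within the data. This note removes both assumptions for deterministic environments and deterministic target policies. We model noised or compressed transitions in both directions of time and run a random walk, which adds rewards on forward steps and subtracts them on backward steps. Suppose the true values and rewards are Lipschitz, the encoding preserves the policy's actions, and the data cover the policy in the true environment. Then encoding error and model error accumulate only linearly in the horizon. The backward direction is essential: under the same assumptions, any procedure that only samples forward transitions and data trajectories can need exponentially many draws, even when the model's excess loss is exponentially small.

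## 1 Background

The simulation lemma compares a learned model $M$ with the environment $M^\star$. It has two forms:
$$
J_M(\pi)-J_{M^\star}(\pi)=\sum_h \mathbb E_{d^\pi_{M^\star,h}}\langle P-P^\star,V^\pi_{M}\rangle=\sum_h \mathbb E_{d^\pi_{M,h}}\langle P-P^\star,V^\pi_{M^\star}\rangle .
$$
When $P$ is close to $P^\star$ in total variation (TV), the first form gives linear error accumulation. Jiang (2024) points out that the $L_2$ losses used in practice give no such closeness. A slightly inaccurate prediction can be an "illegal" state, on which the model was never trained (Talvitie, 2017).

With only $L_2$ accuracy, the first form needs $V_M^\pi$ to be smooth (Asadi et al., 2018), and the second needs the data to cover $d_M^\pi$. Both are properties of the learned model, and a small loss implies neither.

Can errors accumulate linearly when smoothness and coverage are both assumed of the *environment*, and nothing but a small loss is assumed of the model? A popular remedy for illegal states is to add noise to the model's inputs (Chen et al., 2024; Valevski et al., 2024), which Block et al. (2023) analyze for imitation learning. We show that for off-policy evaluation (OPE), the answer depends on how the model is rolled out.

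- A roll-out that moves randomly forward and backward in time has error $O(\sqrt C H\epsilon)$. Here $H$ is the horizon, $C$ is the state-action coverage in $M^\star$, and $\epsilon$ collects the one-step errors (Theorem 1). The model can be a denoiser trained with the $L_2$ loss (Corollary 6).
- Without coverage, this roll-out times out instead of returning a wrong answer, up to an explicit error. This yields pessimistic planning (Corollary 4).
- No efficient procedure that only samples the model forward has a comparable guarantee, even with search, backtracking, or restarts from data (Theorem 7).

Three restrictions should be kept in mind.

1. The target policy is deterministic, and so are the dynamics, as in the smoothness analysis of Jiang (2024). A random initial state and randomness that does not affect the value are allowed. Other randomness enters the bound as an error term.
2. The results take the model's excess loss as given. They do not say that a particular architecture attains it.
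3. Models condition on one step, and accurate evaluation uses on the order of $CH^2$ model calls per roll-out, compared with the usual $H$.

## 2 Setup and Notation

**Environment and data.** An episode is $s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1}$, with finitely many actions and $r_h=R^\star(s_h,a_h)\ge0$. The total reward from any state onward is at most $1$. All spaces are standard Borel, and states carry their time step. The target policy $\pi$ is deterministic. We write $V=V^\pi_{M^\star}$, with $V(s_{H+1})=0$, and $J(\pi)=\mathbb E[V(s_1)]$.

Data trajectories come from an arbitrary, possibly unknown, behavior policy. The data *cover $\pi$ with constant $C$* if the state-action distributions in $M^\star$ satisfy $d_h^\pi\le C\,d_h^{\mathcal D}$ for every $h$.

**Latent states.** A fixed encoder draws $x_h\sim\phi(\cdot|s_h)$, independently at each step. Examples are additive noise, $x_h=s_h+\sigma\xi$, and a frozen tokenizer. Latent states also carry their time step. They need not be Markov, and $\phi$ need not be a bisimulation. We have a reward model $\hat R(x,a)\in[0,1]$ and a deterministic latent version $\pi_{\rm lat}$ of the policy.

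Let $\bar{\mathbb E}$ average over an encoded data trajectory and a uniform step $h\le H$. Let $U(x)=\mathbb E_{\mathcal D}[V(s_h)\mid x_h=x]$. This function appears only in the analysis. Define
$$
\begin{aligned}
\epsilon_R^2&=\bar{\mathbb E}\,(\hat R(x_h,a_h)-r_h)^2, &
\epsilon_V^2&=\bar{\mathbb E}\,(U(x_h)-V(s_h))^2,\\
\epsilon_\pi^2&=\bar{\mathbb E}\,\mathbf 1[\pi_{\rm lat}(x_h)\ne\pi(s_h)], &
\epsilon_{\rm sto}^2&=\bar{\mathbb E}\,\mathbf 1[a_h=\pi(s_h)]\,(r_h+V(s_{h+1})-V(s_h))^2,
\end{aligned}
$$
and $\epsilon_{\rm lat}=\epsilon_R+2\epsilon_V+\epsilon_\pi+\epsilon_{\rm sto}$. These terms are small in the cases of interest:

- Deterministic dynamics give $\epsilon_{\rm sto}=0$.
- Open-loop plans, and policies lifted from a deterministic encoder, give $\epsilon_\pi=0$.
- If $V$ is $L$-Lipschitz at each step and some decoder has mean squared reconstruction error $\epsilon_{\rm rec}^2$, then $\epsilon_V\le L\epsilon_{\rm rec}$. Indeed, $U$ predicts $V(s_h)$ at least as well as a Lipschitz extension of $V$ applied to the reconstruction.

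**Two-way models.** In the encoded data, let $P^{\to}(\cdot|x_h)$ be the conditional law of $(a_h,x_{h+1})$, and let $P^{\leftarrow}(\cdot|x_h)$ be that of $(a_{h-1},x_{h-1})$. A model is a pair of samplers $\hat P^{\to},\hat P^{\leftarrow}$. Its excess log loss is
$$
\epsilon_{\rm mod}^2=\bar{\mathbb E}\,[\kappa(x_h)],\qquad
\kappa(x)=\mathrm{KL}\big(P^{\to}(\cdot|x)\,\|\,\hat P^{\to}(\cdot|x)\big)+\mathrm{KL}\big(P^{\leftarrow}(\cdot|x)\,\|\,\hat P^{\leftarrow}(\cdot|x)\big),
$$
with the second term omitted at step $1$. Training the model does not involve $\pi$.

## 3 Must Errors Compound?

Fix $T\ge2$. A **two-way roll-out** draws $s_1$ and $x\sim\phi(\cdot|s_1)$, sets $G=0$, and repeats the following until $x$ reaches step $H+1$.

1. With probability $1/T$, time out. Otherwise flip a fair coin.
2. On heads, draw $(a,x')\sim\hat P^{\to}(\cdot|x)$. If $a=\pi_{\rm lat}(x)$, add $\hat R(x,a)$ to $G$ and move to $x'$.
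3. On tails, unless $x$ is at step $1$, draw $(a,x^-)\sim\hat P^{\leftarrow}(\cdot|x)$. If $a=\pi_{\rm lat}(x^-)$, subtract $\hat R(x^-,a)$ from $G$ and move to $x^-$.

When no move is accepted, the walk stays at $x$. If the roll-out finishes, its output $\hat G$ is $G$ clipped to $[0,1]$. If it times out, $\hat G=0$. The expected number of model calls is at most $T$. A backward move samples a *new* past, so the walk need not retrace its steps.

**Theorem 1 (Two-way simulation lemma).** *For any encoder, any model, and any deterministic $\pi$:*

*(a) If the data cover $\pi$ with constant $C$, then*
$$
|\mathbb E[\hat G]-J(\pi)|\le\mathbb E|\hat G-V(s_1)|\le\sqrt C\,H\Big(7\epsilon_{\rm lat}+2\epsilon_{\rm mod}+\frac4{\sqrt T}\Big).
$$

*(b) With no coverage assumption,*
$$
\mathbb E\big[\,|\hat G-V(s_1)|\;\mathbf 1[\text{the roll-out finishes}]\,\big]\le\sqrt{TH}\,(4\epsilon_{\rm lat}+\epsilon_{\rm mod}).
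$$

Part (a) has the same factor $\sqrt C H$ that the simulation lemma and Pinsker's inequality give for maximum likelihood on raw observations.

For $\epsilon_{\rm lat}$, no procedure that sees only the model can improve this factor. Take a chain in which the behavior policy follows $\pi$ with probability $1/C$ at each step, and let $\hat R=0$. Give the action of $\pi$ reward $0$ in one environment and $\sqrt C\epsilon\le1/H$ in another. Both have $\epsilon_{\rm lat}\le\epsilon$, and their returns differ by $\sqrt CH\epsilon$.

**Why it works.** The walk is reversible with respect to the data distribution. Where the data thin out, backward moves become more likely than forward moves, so the walk avoids regions where the model is untrained. Coverage provides a route from step $1$ to step $H+1$, so the walk finishes. Finally, rewards along $\pi$ are differences of $V$. Any route therefore collects approximately the right signed total, whichever way it crosses each transition.

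**Related ideas.** Lai et al. (2020) use backward models to generate short roll-outs in both directions from data states. Stochastic backtracking along a search tree is due to Sinclair and Jerrum (1989), and Rohatgi et al. (2025) use it against error amplification in language generation. Such backtracking falls under the lower bound in Section 5. Our proof uses classical tools for reversible chains: bounding resistance by the energy of a flow (Doyle and Snell, 1984), truncating a potential, and a martingale decomposition in the style of Kipnis and Varadhan (1986).

### 3.1 The ideal walk

The *ideal walk* uses $P^{\to}$ and $P^{\leftarrow}$ in place of the model. Let $W$ be its one-iteration kernel given no time-out, and let $\gamma=1-1/T\ge1/2$.

Let $\mu_h$ be the law of $x_h$ in the data, and let $\mu=\sum_{h\le H}\mu_h$, a measure of mass $H$. Let $\nu$ be the sum over $h\le H$ of the data laws of $(x_h,a_h,x_{h+1})$, restricted to $a_h=\pi_{\rm lat}(x_h)$. We write $\mu(u)=\int u\,d\mu$ and $\nabla u(x,a,x')=u(x)-u(x')$. Test functions $u,v$ are bounded and vanish at step $H+1$.

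Forward moves contribute $\frac12\int u(x)\nabla v\,d\nu$ to $\mu(u\,(v-Wv))$. Backward moves contribute $-\frac12\int u(x')\nabla v\,d\nu$, because $P^{\to}$ and $P^{\leftarrow}$ are conditionals of the same joint laws. Hence
$$
\mathcal E(u,v):=\mu\big(u\,(v-\gamma Wv)\big)=\frac\gamma2\int\nabla u\,\nabla v\,d\nu+\frac1T\,\mu(uv).\tag{1}
$$

Call a pair $(m,\Gamma)$ *admissible* if $m\le\mu_1$ is a measure and $m(u^2)\le\Gamma\,\mathcal E(u,u)$ for every test function $u$.

**Lemma 2.** *The pair $(\mu_1,T)$ is admissible. If the data cover $\pi$ with constant $C$, then $(m,4CH)$ is admissible for some $m$ of mass at least $1-\sqrt{CH}\,\epsilon_\pi$.*

*Proof.* The first claim follows from the last term of (1).

For the second, run $\pi$ in $M^\star$ and encode the trajectory. Let $F$ be the event that $\pi_{\rm lat}(x_h)=\pi(s_h)$ for all $h\le H$, and put $m=\Pr_\pi(x_1\in\cdot\,,\,F)$. Coverage gives
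$$
\Pr\nolimits_\pi(F^c)\le\min\{1,CH\epsilon_\pi^2\}\le\sqrt{CH}\,\epsilon_\pi .
$$
Given $(s_h,a_h)$, the pair $(x_h,x_{h+1})$ has the same law under $\pi$ as in the data. So telescoping, Cauchy–Schwarz, and coverage give
$$
m(u^2)\le H\sum_{h\le H}\mathbb E_\pi\Big[\mathbf 1[a_h=\pi_{\rm lat}(x_h)]\,\big(u(x_h)-u(x_{h+1})\big)^2\Big]\le CH\int(\nabla u)^2d\nu .
$$
By (1), the last integral is at most $4\,\mathcal E(u,u)$. ∎

This lemma holds for every encoder. In contrast, the coverage of *forward* roll-outs can deteriorate exponentially when states are aggregated (Jia et al., 2024).

The next lemma replaces the usual change of measure. It shows that a cost which is small on the data is also small along the walk, for most starting points.

**Lemma 3.** *For a cost $c\ge0$, let $g_c(x)$ be the expected sum of $c$ over the states at which iterations begin, in the ideal walk started at $x$. If $(m,\Gamma)$ is admissible, then*
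$$
m(\sqrt{g_c})\le2\sqrt{\Gamma\,\mu(c)} .
$$

*Proof.* By monotone convergence we may assume that $c$ is bounded. Then $g=g_c$ is a test function, and $g-\gamma Wg=c$ at steps $h\le H$.

Fix $\lambda>0$ and let $u=\min\{g,\lambda\}$. Pointwise, $(\nabla u)^2\le\nabla u\,\nabla g$ and $u^2\le ug$. By (1),
$$
\lambda^2\,m(g>\lambda)\le m(u^2)\le\Gamma\,\mathcal E(u,u)\le\Gamma\,\mathcal E(u,g)=\Gamma\,\mu(uc)\le\lambda\,\Gamma\,\mu(c).
$$
Since $m$ has mass at most $1$,
$$
m(\sqrt g)=\int_0^\infty m(g>t^2)\,dt\le\int_0^\infty\min\{1,\Gamma\mu(c)/t^2\}\,dt=2\sqrt{\Gamma\mu(c)}.\qquad∎
$$

### 3.2 Proof of Theorem 1

Fix an admissible pair $(m,\Gamma)$. We bound three sources of error.

**Model error.** Let $\mathrm{TV}(x)$ be the TV distance between the ideal and actual roll-outs started at $x$. By the chain rule, the KL divergence from the former to the latter is at most $g_c(x)$ with $c=\kappa/2$. Here $\mu(c)=H\epsilon_{\rm mod}^2/2$. Pinsker's inequality and Lemma 3 give
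$$
m(\mathrm{TV})\le\sqrt{\Gamma H}\,\epsilon_{\rm mod}.\tag{2}
$$

**Time-outs.** The ideal walk from $x$ times out with probability $p(x)=g_c(x)$, where $c\equiv1/T$. Since $p\le\sqrt p$,
$$
m(p)\le2\sqrt{\Gamma H/T}.\tag{3}
$$

**Error in the signed return.** Define $\delta(x,a,x')=\hat R(x,a)-\nabla U$. On a data transition with $a=\pi_{\rm lat}(x)$,
$$
\begin{aligned}
|\delta|\le{}&|\hat R(x,a)-r|+|U(x)-V(s)|+|U(x')-V(s')|\\
&+\mathbf 1[\pi_{\rm lat}(x)\ne\pi(s)]+\mathbf 1[a=\pi(s)]\,|r+V(s')-V(s)|,
\end{aligned}
$$
where we used $|r+V(s')-V(s)|\le1$. Minkowski's inequality gives $\|\delta\|\le\sqrt H\,\epsilon_{\rm lat}$ in $L_2(\nu)$.

Let $S$ be the sum of $\delta$ over the forward moves of the ideal walk, minus the sum over its backward moves. If the walk starts at $x$ and finishes, the $U$ terms telescope and
$$
G=U(x)+S .
$$
The walk may make many moves, so we need cancellation in $S$. Let $\chi(x)=\mathbb E_x[S]$, which is a test function. Conditioning on the first iteration and integrating as in (1) gives
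$$
\mathcal E(u,\chi)=\frac\gamma2\int\delta\,\nabla u\,d\nu\qquad\text{for every test function }u.
$$
Taking $u=\chi$ and expanding the square,
$$
\mathcal E(\chi,\chi)+\Big[\frac\gamma2\int(\delta-\nabla\chi)^2d\nu+\frac1T\mu(\chi^2)\Big]=\frac\gamma2\|\delta\|^2.\tag{4}
$$

Now $S-\chi(x)$ is a sum of bounded martingale differences, one per iteration. The difference is $\delta-\nabla\chi$ on a forward move and its negative on a backward move. It is $-\chi$ at a time-out and $0$ otherwise.

Let $c$ be the conditional variance of this difference. Each transition can be crossed in two directions, so $\mu(c)$ is at most twice the bracket in (4). Thus $\mu(c)\le\|\delta\|^2$ and $\mathcal E(\chi,\chi)\le\|\delta\|^2/2$. The number of iterations has finite mean, so $\mathbb E_x(S-\chi(x))^2=g_c(x)$. Admissibility and Lemma 3 give
$$
\int\mathbb E_x|S|\,dm\le\sqrt{m(\chi^2)}+m(\sqrt{g_c})\le3\sqrt\Gamma\,\|\delta\|\le3\sqrt{\Gamma H}\,\epsilon_{\rm lat}.\tag{5}
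$$

**Combining the bounds.** We have $\mathbb E|U(x_1)-V(s_1)|\le\sqrt H\epsilon_V$. Clipping cannot move $G$ away from $U(x)\in[0,1]$. So for the actual roll-out from $x$,
$$
\mathbb E|\hat G-U(x)|\le\min\big\{1,\ \mathrm{TV}(x)+p(x)+\mathbb E_x|S|\big\}.
$$
For (a), take $\Gamma=4CH$ and add (2), (3), and (5). The initial error and the mass missing from $m$ add at most $\sqrt H\epsilon_V+\sqrt{CH}\epsilon_\pi\le\sqrt CH\epsilon_{\rm lat}$.

For (b), take $(m,\Gamma)=(\mu_1,T)$. Roll-outs that time out are excluded, so the term $p$ drops. Adding (2), (5), and $\sqrt H\epsilon_V$ proves the claim. ∎

### 3.3 Unknown coverage and planning

Coverage in $M^\star$ is usually impossible to check. Part (b) lets the time-out frequency stand in for it.

**Corollary 4.** *Let $\Pi$ be a class of deterministic policies, each with $\epsilon_{\rm lat}\le\epsilon$. Put $\alpha=\sqrt{TH}(4\epsilon+\epsilon_{\rm mod})$, and let $\hat J(\pi)=\mathbb E[\hat G]$. Every $\pi\in\Pi$ satisfies*
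$$
\hat J(\pi)-\alpha\le J(\pi)\le\hat J(\pi)+\Pr(\text{time-out})+\alpha .
$$
*If $\hat\pi$ maximizes $\hat J$ over $\Pi$, then for every $\pi\in\Pi$ that is covered with constant $C$,*
$$
J(\pi)-J(\hat\pi)\le\alpha+\sqrt CH\big(7\epsilon+2\epsilon_{\rm mod}+4/\sqrt T\big).
$$

*Proof.* Split $\mathbb E[V(s_1)]$ according to whether the roll-out finishes, and apply (b) with $0\le V\le1$. This gives the first claim. It follows that $J(\hat\pi)\ge\hat J(\hat\pi)-\alpha\ge\hat J(\pi)-\alpha$. Now apply (a) to $\pi$. ∎

Both $\hat J(\pi)$ and the time-out probability are means of $[0,1]$-valued variables, so they can be estimated by repeating the roll-out.

## 4 Models Trained with the $L_2$ Loss

Suppose observations lie in a ball of radius $B$ in $\mathbb R^D$, and let $x=s+\sigma\xi$ with standard Gaussian $\xi$. We now bound $\epsilon_{\rm mod}$ by a squared prediction loss.

**Denoising models.** In each direction, the model first samples the action from a classifier. It then generates the neighboring latent state. Write $w=(x,a)$ for the context and $s$ for the clean neighboring observation.

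Fix an integer $K$. Let $z_i=s+\sqrt K\sigma\xi_i$ for $i\le K$, with independent standard Gaussians $\xi_i$. Let $\bar z_i$ be the average of $z_1,\dots,z_i$, with $\bar z_0=0$. Given $w$, the average $\bar z_K$ has exactly the law of the neighboring latent state. A deterministic predictor $f$ is trained with the loss
$$
\frac1K\sum_{i=0}^{K-1}\mathbb E\,\|s-f(w,\bar z_i,i)\|^2 .\tag{6}
$$
To sample, generate $z_{i+1}=f(w,\bar z_i,i)+\sqrt K\sigma\xi_{i+1}$ recursively and output $\bar z_K$.

This is the stochastic localization form of a diffusion model (Montanari, 2023). The next bound is of a known type (Reeves and Pfister, 2025), and we include its short proof.

**Lemma 5.** *If (6) exceeds its minimum over all functions by $\eta^2$, then the KL divergence from the true law of $\bar z_K$ to the sampler's law, averaged over $w$, is at most $(\eta^2+B^2/K)/(2\sigma^2)$.*

*Proof.* Let $\mathrm{mmse}(t)$ be the least mean squared error of predicting $s$ from $w$ and $\sqrt t\,s+\xi$. It is non-increasing and at most $B^2$. With $t_i=i/(K\sigma^2)$, the minimum of (6) is $\frac1K\sum_{i<K}\mathrm{mmse}(t_i)$.

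The average $\bar z_K$ is sufficient for $s$. The identity of Guo et al. (2005) therefore gives
$$
I(s;z_{1:K}\mid w)=\frac12\int_0^{1/\sigma^2}\mathrm{mmse}(t)\,dt\ \ge\ \frac1{2K\sigma^2}\sum_{i=1}^K\mathrm{mmse}(t_i).
$$
Let $q$ and $\hat q$ be the true and sampled densities of $z=z_{1:K}$. Then
$$
\mathbb E\log\frac{q(z|w)}{\hat q(z|w)}=\mathbb E\log\frac{q(z|s)}{\hat q(z|w)}-I(s;z\mid w).
$$
The first term on the right is a sum of Gaussian KL divergences and equals (6) divided by $2\sigma^2$. The two sums of $\mathrm{mmse}$ values telescope, leaving at most $(\eta^2+\mathrm{mmse}(0)/K)/(2\sigma^2)$. Passing from $z$ to $\bar z_K$ cannot increase the divergence. ∎

Let $\epsilon_{\rm den}^2$ be the excess loss (6), and let $\epsilon_{\rm act}^2$ be the excess log loss of the action classifier. Both are summed over the two directions and averaged over steps.

**Corollary 6.** *Let the dynamics and $\pi$ be deterministic, and let the data cover $\pi$ with constant $C$. Suppose that $V$ and the known reward $R^\star(\cdot,a)$ are $L$-Lipschitz at each step. For any denoisers and action classifiers, the two-way roll-out satisfies*
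$$
|\mathbb E[\hat G]-J(\pi)|\le\sqrt CH\Big(21L\sigma\sqrt D+\frac{\sqrt2\,\epsilon_{\rm den}}\sigma+2\epsilon_{\rm act}+7\epsilon_\pi+\frac{2B}{\sigma\sqrt K}+\frac4{\sqrt T}\Big).
$$

*Proof.* Take $\hat R$ to be a $[0,1]$-valued Lipschitz extension of $R^\star$. Then $\epsilon_R,\epsilon_V\le L\sigma\sqrt D$ and $\epsilon_{\rm sto}=0$. The chain rule and Lemma 5 give
$$
\epsilon_{\rm mod}^2\le\epsilon_{\rm act}^2+\frac{\epsilon_{\rm den}^2}{2\sigma^2}+\frac{B^2}{K\sigma^2}.
$$
Apply Theorem 1(a). ∎

The last two terms are controlled by computation alone. The denoisers may be discontinuous, may predict illegal states, and may behave arbitrarily away from the data. The true dynamics need not be Lipschitz.

## 5 Is the Backward Model Needed?

One might hope that an accurate model of latent transitions already suffices, perhaps with a more careful use of forward roll-outs. We show that it does not.

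A *forward procedure* makes $Q\ge1$ adaptive draws and then outputs an estimate of $J(\pi)$. Each draw is either a raw data trajectory or a sample from $\hat P^{\to}(\cdot|x,a)$, at a latent state and action of its choice. This includes tree search, backtracking, and roll-outs branched from data states. The model is accessed only through sampling.

The construction uses the loss of coverage under aggregation identified by Jia et al. (2024).

**Theorem 7.** *Let $k\ge1$ and $H=3k+3$. There is a finite family of deterministic two-action environments, each paired with a model. They share a uniform behavior policy, an encoder, a reward model, and an open-loop target policy $\pi$, and the following hold.*

1. *Each member has coverage $C=8$, a $1$-Lipschitz $V$, $\epsilon_{\rm lat}=0$, and $\epsilon_{\rm mod}^2\le2^{-k}$.*
2. *Every forward procedure, even one that knows the family, has error at least $1/2$ on some member with probability at least $\frac12-3Q(3/4)^k$.*

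For large $H$, Theorem 1 evaluates $\pi$ on the same family to any fixed accuracy with $O(H^2)$ expected model calls.

*Proof.* **Dynamics.** Fix a secret bit $\theta$. From step $2$ on, the environment keeps a triple $(v,j,e)$, with bits $v,e$ and a counter $j\in\{0,\dots,H\}$. The first action leads to $(\theta\oplus a_1,0,0)$. After that:

- action $0$ leads to $(v,j+e,e)$;
- action $1$ leads to $(v',0,e')$, with fresh uniform bits $v',e'$.

The only reward is $r_H=v$. The policy $\pi$ always plays $0$. Hence $V=v$ from step $2$ on, and $J(\pi)=\theta$.

**Observations.** At steps $2,\dots,H-1$, the state has a *name* $\tau_h(v,j,i)$. Here $i$ is a fresh uniform index in $[N]$, and $\tau_h$ is a bijection onto a fixed set. Steps $1$ and $H+1$ have one name each. At step $H$, the name is $v$.

The observation has two blocks. The first is the one-hot vector of the name. The second, scaled by an arbitrarily small factor, holds $e$ and a tape of all the fresh bits and indices for later steps. The tape is drawn with the initial state, and each step discards its own entries. The dynamics are therefore deterministic.

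The encoder keeps the name. The value and the reward are functions of the name, so $V$ is $1$-Lipschitz and $\epsilon_{\rm lat}=0$. The family is indexed by $\theta$ and the bijections.

**Coverage.** For either value of $v$, let $q_h$ be the data probability of $(v,0,0)$ at step $h$. Then $q_2=1/2$ and $q_{h+1}=q_h/2+1/8$, so $q_h\ge1/4$. The policy $\pi$ stays at $(\theta,0,0)$, and the index and remaining tape are uniform under both policies. The behavior policy plays $0$ with probability $1/2$, so $C=8$ suffices.

**The model.** For $h\ge3$ we have $q_h\le3/8$, while $(v,0,1)$ has probability $1/8$. The name does not reveal $e$. So under action $0$, the exact kernel $P^{\to}$ keeps $j=0$ with probability at most $3/4$. Once $j\ge1$, it increments $j$ at every step. We use the same rule at names of data probability zero.

Let the model be exact in both directions, with one exception: at step $H-1$, from a name with $j\ge k$, the forward model outputs a fresh uniform bit. Such names require $k$ consecutive zero actions, so their data probability is at most $2^{-k}$. The KL divergence at each is at most $\log2$. This proves claim 1.

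**Names carry no information.** Draw $\theta$ and the bijections uniformly. The states produced by the procedure form a forest, in which each node's parent is the state it was generated from. By symmetry, querying an unseen name creates a root with a uniformly random unused triple $(v,j,i)$.

As long as no index repeats, the names at steps $2,\dots,H-1$ are distinct random labels, independent of the triples. Repeats have probability $O((QH)^2/N)$. Choose $N$ so that this is at most $(3/4)^k$ whenever $Q\le(4/3)^k$; for larger $Q$ the claim is vacuous. At this cost, we may assume that the procedure sees only the forest, the actions, the second blocks of data observations, and the bits at step $H$.

**A blind experiment.** Call a node *marked* if it descends from step $1$ and every action on its ancestry, after the first, is $0$. Marked nodes in data trajectories always have $j=e=0$.

In the *blind experiment*, each marked node at step $H$ shows a fresh uniform bit. Action $1$ erases $(v,j)$, so the procedure's view is now independent of $\theta$ and reveals nothing about the counters of marked nodes. Its error is therefore at least $1/2$ with probability at least $1/2$.

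The real and blind experiments can be coupled to agree unless some marked node at step $2k+3$ has $j=0$. Indeed, if such a node has $j\ge1$, it was produced by the model. Its marked descendants at step $H-1$ then have $j\ge k$, so the model outputs fresh bits from them.

It remains to bound this event in the blind experiment. The probability that some data trajectory is still marked at step $k+3$ is at most $Q2^{-k}$. Otherwise, each marked node at step $2k+3$ was reached by at least $k$ model calls, from steps $k+3,\dots,2k+2$. Given the view, it has $j=0$ with probability at most $(3/4)^k$. There are at most $Q$ such nodes. Adding these two probabilities to the cost of repeated indices proves claim 2. ∎

In particular, the ordinary forward roll-out predicts a return within $(3/4)^{2k}$ of $1/2$, while the true return is $0$ or $1$.

**Gaussian noise.** The same example applies to $x=s+\sigma\xi$ for any fixed $\sigma$, for procedures that call the model only at latent states they have seen. Scale the first block up and the second block down. Use the exact conditional laws, with the same exception applied according to the nearest name.

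The state space is finite, so the posterior given $x$ converges in probability to the posterior given the name. For fixed $Q$, the experiment converges in TV to the one above with independent noise added, and $\epsilon_{\rm lat}\to0$. Input noise alone therefore does not prevent compounding off-policy.

## 6 Discussion

In deterministic environments, a small one-step loss can be enough for linear error accumulation, provided the model is rolled out in both directions. In Theorem 7, every forward sample is a legal latent state and almost every transition is modeled exactly. The failure arises because encoding and resampling slowly move the roll-out off the data. Backward moves prevent that drift.

There is a parallel with model-free methods. The calculation behind (4), with $\hat R$ in place of $\delta$, shows that the ideal walk's expected signed return minimizes a ridge-penalized squared temporal-difference error over all functions of $x$. The two-way roll-out is thus a sampling counterpart of Bellman residual minimization, whose stability is well known (Baird, 1995; Scherrer, 2010). It needs no value-function class and no retraining for a new policy.

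It also inherits the double-sampling bias of that method, which appears here as $\epsilon_{\rm sto}$. For stochastic dynamics, Jia et al. (2024) show that a value-preserving aggregation and polynomial coverage do not suffice for sample-efficient OPE. Whether a stronger smoothness condition, such as a Wasserstein-Lipschitz transition kernel, permits an efficient roll-out procedure remains open. So does the question of whether $H^2$ model calls are necessary.
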